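# Architecture Search with Train-Validation Split as a Spin Glass: Exact Overfitting and a Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search tunes $h$ continuous hyperparameters on $m$ validation samples, while $p$ weights interpolate $n$ training samples. Oymak, Li and Soltanolkotabi bounded the test-validation gap by $\widetilde O(\sqrt{h/m})$, and proposed a Gaussian feature map model for studying the search algorithmically. We ask what kind of random function the validation loss is in their model. We prove that, at the scale $\sqrt{h/m}$, it is a spherical spin glass with an explicit mixture and a planted direction. This has three consequences.

- We obtain exact limits for the test-validation gap and for the selected architecture. The condition $ph\lesssim n^2$, known for a spectral estimator, becomes a sharp threshold for the bilevel problem itself.
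- The bilevel problem has a computational phase transition, which we locate exactly. A polynomial-time algorithm solves it when $p\ge 9.12\,n$. When $n<p\le 9n$, $m\le n$ and the signal is below an explicit level, no stable algorithm does.
- As $p/n\downarrow1$, the worst relative gap over the search space grows like $\sqrt{2\log(p/(p-n))}\sqrt{h/m}$. A stable algorithm never incurs more than $3.54\sqrt{h/m}$.

## 1 Introduction

Search methods such as DARTS [2] replace a choice among $h$ operations by a weighted superposition of them. The model is fit on training data, and the superposition is chosen on validation data. Oymak, Li and Soltanolkotabi [1] explained why a small validation set suffices. If the trained model is $L$-Lipschitz in the hyperparameters, then validation and test losses differ uniformly by at most about $\sqrt{h\log(Lm/h)/m}$.

This is an upper bound, and its use presumes that the validation loss can be minimized. For an algorithmic guarantee, [1] passes to Gaussian feature maps and replaces the minimization by a spectral estimator. We keep that model and study the minimization itself, in the regime

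$$\boxed{\ p>n,\qquad p\asymp n\asymp m\ \gg\ h\ \gg\ 1.\ }$$

> *When every architecture interpolates the training set, what random landscape does the validation loss form, and how far down it can a search algorithm go?*

Our contributions are as follows.

- **The Validation Landscape (Section 3):** Min-max statistics of the rescaled validation loss match those of a mixed spherical spin glass. The interaction of degree $2k$ has weight of order $k(n/p)^k$. The problem is thus close to an eigenvalue problem for $p\gg n$, and becomes rugged as $p$ approaches $n$.
- **Exact Generalization (Section 4):** We compute the uniform gap, as well as the validation loss, test loss and accuracy of the selected architecture.
- **Algorithms and Barriers (Section 5):** We give an algorithm using a constant number of hyper-Hessians, and show that no stable algorithm reaches a lower validation loss. One polynomial inequality and one bound on the signal decide whether this value is the global optimum.

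## 2 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for Euclidean and operator norms, and "whp" for probability tending to one. Limits of random quantities are in probability. Constants $C$ do not depend on the dimensions.

**Model.** We use the model of [1, Section 6], with label noise as in [1, Appendix F]. The rows of $X\in\mathbb R^{h\times p}$ are the $h$ feature maps of an input, and have i.i.d. $\mathcal N(0,1)$ entries. The label is
$$y=\sqrt s\,\alpha_\star^TX\theta_\star+\text{independent }\mathcal N(0,1)\text{ noise},\qquad\|\alpha_\star\|=\|\theta_\star\|=1.$$
Let $\Phi_\alpha\in\mathbb R^{n\times p}$ have rows $\alpha^TX_i$, and let $y,z\in\mathbb R^n$ collect the training labels and noise. Tildes denote the same objects for the $m$ validation samples. The lower-level problem returns the minimum-norm interpolator $\theta_\alpha=\Phi_\alpha^\dagger y$. Its test and validation losses are
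$$\mathcal L(\alpha)=1+\|\sqrt s\,\alpha_\star\theta_\star^T-\alpha\theta_\alpha^T\|_F^2,\qquad \widehat{\mathcal L}(\alpha)=\tfrac1m\|\tilde y-\tilde\Phi_\alpha\theta_\alpha\|^2 .$$
Both are invariant to rescaling $\alpha$, so the search space is the unit sphere $\Delta\subset\mathbb R^h$. Train-validation optimization asks for $\hat\alpha\in\Delta$ with
$$\widehat{\mathcal L}(\hat\alpha)\le\min_\Delta\widehat{\mathcal L}+\delta.\tag{TVO}$$

**Assumption 1.** Throughout, $h\to\infty$, $h/m\to0$, and
$$n/p\to\gamma\in(0,1),\qquad m/n\to\nu\in(0,\infty),\qquad s\sqrt{m/h}\to\mu\in[0,\infty).$$

The advantage of $\alpha_\star$ over a generic architecture is of order $s$. The last condition therefore selects the window in which this advantage competes with the validation noise. With the baseline $\bar{\mathcal L}=(1+s)p/(p-n)$, define
$$F_V=\sqrt{m/h}\,(\mathcal L-\widehat{\mathcal L}),\qquad F_T=\sqrt{m/h}\,(\bar{\mathcal L}-\mathcal L),\qquad F=F_V+F_T.$$
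Problem (TVO) maximizes $F$. The part $F_T$ is a real improvement, and $F_V$ is overfitting.

**Spin glasses.** A *mixture* is a power series $\zeta$ with nonnegative coefficients and radius of convergence above one. Its *spherical spin glass* is the centered Gaussian field on the unit ball with $\mathbb E H(x)H(x')=\zeta(\langle x,x'\rangle)/h$.

Let $\mathcal C$ be the set of positive, nonincreasing, concave functions on $[0,1)$. For an even mixture with $\zeta''(0)>0$, and for $c\ge0$, set
$$\mathcal P_\zeta(\phi)=\frac12\int_0^1\Big(\zeta''\phi+\frac1\phi\Big),\qquad \phi_{\rm alg}=\min\Big\{\frac1{2c},\frac1{\sqrt{\zeta''}}\Big\},$$
$$\mathrm{OPT}(\zeta,c)=\min_{\phi\in\mathcal C,\ 2c\phi\le1}\mathcal P_\zeta(\phi),\qquad \mathrm{ALG}(\zeta,c)=\mathcal P_\zeta(\phi_{\rm alg}).$$
The minimizer exists and is unique (Lemma 3). The function $\phi_{\rm alg}$ minimizes the integrand pointwise subject to $2c\phi\le1$. Hence $\mathrm{ALG}\le\mathrm{OPT}$, with equality exactly when $\phi_{\rm alg}$ is concave.

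## 3 The Validation Landscape is a Spin Glass

The limiting model is specified by
$$\psi(q)=\frac{\gamma q^2}{1-\gamma q^2},\qquad b=\frac{\nu\gamma^2}{(1-\gamma)^2},\qquad c=\frac{\mu\gamma(2-\gamma)}{1-\gamma},$$
$$\xi_V=4\psi+2\psi^2=\frac{2}{(1-\gamma q^2)^2}-2,\qquad \xi=\xi_V+2b\psi .$$
Let $H_V,H_T$ be independent spin glasses with mixtures $\xi_V$ and $2b\psi$. Put $U_V=H_V$, $U_T=H_T+c\langle\cdot,\alpha_\star\rangle^2$ and $U=U_V+U_T$.

**Definition 1 (Min-max statistic).** A min-max statistic of functions $f_1,\dots,f_R$ on $\Delta$ is
$$\Gamma(f_1,\dots,f_R)=\min_{i\in I}\ \sup_{(\alpha_1,\dots,\alpha_k)\in\mathcal S_i}\ \sum_{l=1}^k\lambda_lf_{r_l}(\alpha_l).$$
Here $k,\lambda_l,r_l$ are fixed, $\log|I|=O(h)$, and the $\mathcal S_i\subset\Delta^k$ are arbitrary nonempty deterministic sets.

**Theorem 1 (Spin glass equivalence).** *For every min-max statistic,*
$$\Gamma(F_V,F_T)-\mathbb E\,\Gamma(U_V,U_T)\to0 .$$

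The function $\psi$ is the covariance between the predictions of two trained architectures with $\langle\alpha,\beta\rangle=q$. The features are linear in $\alpha$, but interpolation makes the predictor nonlinear, and this creates interactions of every even degree. The theorem needs only $m\gg h$, although the interaction of degree $2k$ has of order $h^{2k}$ coefficients.

The outer minimum in Definition 1 lets us transfer statements such as "from every architecture there is a good next step". This is what makes the theorem useful for algorithms.

## 4 Exact Generalization with Train-Validation Split

Let $\gamma_0=0.10971\ldots$ be the real root of $50x^3+25x^2+24x=3$. Its reciprocal is $9.11\ldots$.

### 4.1 The test-validation gap

**Theorem 2 (Uniform gap).** *We have*
$$\sqrt{m/h}\ \sup_{\Delta}|\mathcal L-\widehat{\mathcal L}|\ \to\ g(\gamma):=\mathrm{OPT}(\xi_V,0).$$
*For $\gamma\le\gamma_0$,*
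$$g(\gamma)=\int_0^{\sqrt\gamma}\frac{\sqrt{8(1+5t^2)}}{(1-t^2)^2}\,dt.\tag{4.1}$$
*As $\gamma\uparrow1$, we have $(1-\gamma)g(\gamma)\sim\sqrt{2\log\frac1{1-\gamma}}$.*

Every architecture has test loss $(1-\gamma)^{-1}+o(1)$, so $(1-\gamma)g(\gamma)$ measures the relative gap. For small $\gamma$ it is about $\sqrt{8\gamma}$, so adding weights reduces overfitting to the validation set. Near $\gamma=1$, predictors decorrelate over angles of order $\sqrt{1-\gamma}$. Thus $\log\frac1{1-\gamma}$ plays the role of $\log L$ in [1], and such a factor is needed even for Gaussian data.

### 4.2 The selected architecture

Let $\phi_\star$ and $\phi_\circ$ be the minimizers in $\mathrm{OPT}(\xi,c)$ and $\mathrm{OPT}(\xi,0)$.

**Theorem 3 (Solution of the bilevel problem).** *Let $\hat\alpha$ solve (TVO) with $\delta=o(\sqrt{h/m})$. Then*
$$F(\hat\alpha)\to\mathrm{OPT}(\xi,c),\qquad F_V(\hat\alpha)\to\int_0^1\xi_V''\phi_\star .$$
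*If $\mu>0$, then also*
$$\langle\hat\alpha,\alpha_\star\rangle^2\to\frac1{2c}\int_0^1\Big(\frac1{\phi_\star}-\xi''\phi_\star\Big).$$
*This limit is positive if and only if $2c\,\phi_\circ(0)>1$. For $\gamma\le\gamma_0$, that condition reads*
$$\lim\frac{s^2nm}{ph}>\frac{2(1-\gamma)^2+\nu\gamma^2}{(2-\gamma)^2}.\tag{4.2}$$

The difference of the first two limits determines the test loss of $\hat\alpha$. For $m=n$, condition (4.2) has the form $ph\lesssim s^2n^2$, which [1] found sufficient for a spectral estimator. Here it is necessary and sufficient for (TVO), with an exact constant. Below the threshold, the search lowers the validation loss by as much as it would on pure noise, and its output is asymptotically orthogonal to $\alpha_\star$.

## 5 Algorithmic Guarantees and Barriers

Subag's spin glass algorithm [13] starts at the origin and moves outward through the ball. The validation loss is scale invariant, so we extend it to the ball by averaging.

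> **Radial search.** The parameters are $\varepsilon,\eta>0$ and $K\in\mathbb N$. Draw uniformly random orthonormal $w_1,\dots,w_K$, and let $E$ be their orthogonal complement. For $x\in E$ with $\|x\|<1$, put
> $$\bar F(x)=\frac1{2K}\sum_{l=1}^K\sum_\pm F\big(x\pm\sqrt{1-\|x\|^2}\,w_l\big).$$
> Start at $x_0=0$. For $j<J=\lfloor(1-\varepsilon)/\eta\rfloor$, let $x_{j+1}$ maximize, to accuracy $\eta^2$, the second-order Taylor polynomial of $\bar F$ at $x_j$ over
> $$\{x\in E:\ \|x\|^2=(j+1)\eta,\ \|x-x_j\|\le\eta^{2/5}\}.$$
> Return the best of the $2K$ architectures appearing in $\bar F(x_J)$.

Since $F$ is an affine function of $\widehat{\mathcal L}$, the algorithm needs only the validation loss and its first two derivatives at $O(KJ)$ architectures. Each step maximizes a quadratic on a spherical cap. A grid on the polar angle reduces this to quadratics on spheres, which are standard trust-region problems [20]. The arithmetic cost is polynomial.

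**Theorem 4 (Achievable value).** *For every $\varepsilon'>0$ there are $\varepsilon,\eta,K$, independent of the dimensions, such that radial search achieves $F(\hat\alpha)\ge\mathrm{ALG}(\xi,c)-\varepsilon'$ whp.*

For the converse, let $\omega$ collect the entries of all feature matrices and of $\tilde z$.

**Definition 2 (Stable search).** A randomized rule $\hat\alpha\in\Delta$ is *stable* if $\|\hat\alpha-A\|\to0$ for a rule $A$ with values in the unit ball that is $o(1)$-Lipschitz in $\omega$, uniformly over $z$ and the random seed. The rule may depend on $\alpha_\star$ and $\theta_\star$.

For example, $o(\log h)$ steps of normalized hypergradient descent on $\widehat{\mathcal L}$ form a stable rule (Appendix E). Its step sizes may be as large as $O(\sqrt{m/h})$, the inverse smoothness of $\widehat{\mathcal L}$.

**Theorem 5 (Limits of stable search).** *Every stable rule obeys*
$$F(\hat\alpha)\le\mathrm{ALG}(\xi,c)+o(1),\qquad F_V(\hat\alpha)\le\mathrm{ALG}(\xi_V,0)+o(1).$$
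*Moreover, $(1-\gamma)\,\mathrm{ALG}(\xi_V,0)\le5\sqrt{\gamma/2}<3.54$.*

So the architectures responsible for the logarithm in Theorem 2 exist, but stable search does not find them. To locate the transition, define
$$\begin{aligned}\Pi_b(x)={}&2(3-24x-25x^2-50x^3)+b(5-32x+10x^2-8x^3+25x^4)\\&+b^2(1-x)^2(1-5x-x^2-3x^3).\end{aligned}$$

**Corollary 1 (Computational phase transition).**

1. *If $\Pi_b(\gamma)\ge0$ or $4c^2\ge\xi''(1)$, then for every $\varepsilon'>0$, radial search solves (TVO) with $\delta=\varepsilon'\sqrt{h/m}$ whp.*
2. *Otherwise, there is $\varepsilon'>0$ such that every stable rule fails to do so whp.*

*The inequality $\Pi_b(\gamma)\ge0$ holds for all $\nu$ if $\gamma\le\gamma_0$. It fails if $\gamma\ge1/9$ and $\nu\le1$, and it fails for all $\nu$ if $\gamma\ge1/5$.*

Any ratio $p/n>1$ lets all architectures interpolate. At weak signal and with $m\le n$, the barrier in the upper-level problem persists until this ratio is about nine.

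## 6 Related Works

**Hyperparameter optimization:** Feature map selection as a model of weight sharing is due to Khodak et al. [3]. The continuous version and the Gaussian model are from [1]. Subsequent work gives stability bounds [6], worst-case pseudo-dimension bounds [4, 5], and stationarity guarantees for bilevel problems with wide networks [7]. These results do not give the limiting gap or the globally attainable validation loss. We know of no earlier derivation of either for a nonconvex train-validation problem with a growing number of hyperparameters.

**High-dimensional learning:** The risk of one minimum-norm interpolator is well understood [8], as are correlations among finitely many learners with correlated features [9]. The pointwise limit in Lemma 6 is a computation of this kind. Bayesian estimation in the rank-one model is analyzed by the replica method in [10].

**Spin glasses:** We use the ground state formula of Jagannath–Tobasco [11] and Chen–Sen [12]. Hessian ascent, and its optimality when $1/\sqrt{\xi''}$ is concave, are due to Subag [13]. Sellke [14] handles a known external field by a two-phase method. Our planted direction is unknown, and we treat it by a continuation argument. Theorem 5 uses the branching overlap gap method of Huang and Sellke [15]. We include a proof because correlated datasets produce a different covariance structure from theirs.

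Spin glasses have been proposed as models of training losses, under independence assumptions [17] or by positing Gaussian residuals [16]. Here the mixture is derived from the bilevel problem. Our comparison of smoothed min-max statistics follows the approach of Peccati and Turchi [18].

## 7 Conclusion and Future Directions

We identified the validation landscape of Gaussian feature map search, and derived its exact overfitting, recovery threshold and computational transition.

The results have three limits. The barrier concerns stable algorithms rather than all polynomial-time algorithms, and we have not shown that radial search is itself stable. The analysis requires $h=o(m)$. Finally, the features are independent and isotropic. It would be interesting to find the mixture for the feature maps of an actual supernet.

## Organization of the Appendix

1. Appendix A collects facts on Gaussian fields.
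2. Appendix B proves Theorem 1, in a version that allows correlated datasets.
3. Appendix C proves Theorems 2 and 3, and derives Corollary 1 from Theorems 3–5.
4. Appendices D and E prove Theorems 4 and 5.

## A Useful Results on Gaussian Fields

We use the following standard facts.

**(F1)** Whp, a spin glass and its first three derivatives are bounded by $C$ on the unit ball. Indeed, for $\zeta(q)=\sum a_kq^k$ we can write $H(x)=h^{-1/2}\sum_k\sqrt{a_k}\langle g_k,x^{\otimes k}\rangle$. Whp every Gaussian tensor $g_k$, $k\ge1$, has injective norm at most $Ck\sqrt h$. Also, by Gaussian concentration, min-max statistics of spin glasses plus deterministic functions lie within $o(1)$ of their means.

**(F2)** [11, Theorem 1.3 and (1.2.3)] For a mixture with $\zeta''\not\equiv0$,
$$\max_\Delta H\to\inf_{\phi\in\mathcal C}\big\{\tfrac12\zeta'(0)\phi(0)+\mathcal P_\zeta(\phi)\big\}.$$
The linear term of $H$ is the external field of [11], and the constant term is negligible.

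**(F3)** [19] Consider an $h\times h$ GOE matrix with off-diagonal variance $1/h$. For each $\epsilon>0$, its top eigenvalue is below $2-\epsilon$ with probability $e^{-\Omega(h^2)}$.

**(F4)** If boundedly many vectors have Gram matrix $Q'=Q+o(1)$ with $Q\succeq0$, they can be moved by $o(1)$ to have Gram matrix $Q$. To do so, replace $OQ'^{1/2}$ by $OQ^{1/2}$ in the polar decomposition.

**Lemma 1 (Quadratic forms).** *Let $g$ be standard Gaussian and $A_i$ symmetric. Put $Z_i=g^TA_ig-\operatorname{tr}A_i$ and $\tau_{ij}=\frac12\langle\nabla Z_i,\nabla Z_j\rangle$. If $Y\sim\mathcal N(0,\Sigma)$ and $\Psi$ has bounded first and second derivatives, then*
$$|\mathbb E\Psi(Z)-\mathbb E\Psi(Y)|\le\tfrac12\Big(\sup\sum_{ij}|\partial_{ij}\Psi|\Big)\,\mathbb E\max_{ij}|\tau_{ij}-\Sigma_{ij}|.$$

**Proof.** Integration by parts gives $\mathbb E[Z_if(g)]=\frac12\mathbb E\langle\nabla Z_i,\nabla f\rangle$. Take $Y$ independent of $g$. Then the $t$-derivative of $\mathbb E\Psi(\sqrt tZ+\sqrt{1-t}\,Y)$ is $\frac12\sum_{ij}\mathbb E[(\tau_{ij}-\Sigma_{ij})\partial_{ij}\Psi]$. Integrate over $[0,1]$. ∎

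**Lemma 2 (Linear comparison).** *Let centered, jointly Gaussian fields obey $h\,\mathbb EH^u(x)H^v(x')=\zeta_{uv}(\langle x,x'\rangle)$, where the $\zeta_{uv}$ are even mixtures. Let $\mathcal S$ be a set of tuples $(x^u)$ with a common Gram matrix $Q$. Let $g^u$ be centered, jointly Gaussian vectors with $h\,\mathbb Eg^u(g^v)^T=\zeta_{uv}'(Q_{uv})I$. For any bounded deterministic function $a$ of the tuple,*
$$\mathbb E\sup_{\mathcal S}\Big[a+\sum_uH^u(x^u)\Big]\le\mathbb E\sup_{\mathcal S}\Big[a+\sum_u\langle g^u,x^u\rangle\Big].$$

**Proof.** Even mixtures are convex. For two tuples with $t_{uv}=\langle x^u,x'^v\rangle$, this gives
$$\frac2h\sum_{uv}[\zeta_{uv}(Q_{uv})-\zeta_{uv}(t_{uv})]\le\frac2h\sum_{uv}\zeta'_{uv}(Q_{uv})(Q_{uv}-t_{uv}).$$
The two sides are the increment variances of the two processes. The means agree, so the Sudakov–Fernique inequality applies. ∎

**Lemma 3 (Planted ground state).** *Let $\zeta$ be an even mixture with $\zeta''(0)>0$, and let $c\ge0$. The minimizer in $\mathrm{OPT}(\zeta,c)$ exists and is unique, and $\max_\Delta\,(H+c\langle\cdot,\alpha_\star\rangle^2)\to\mathrm{OPT}(\zeta,c)$.*

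**Proof.** Every $\phi\in\mathcal C$ obeys $\phi(q)\ge(1-q)\phi(0)$, so minimizing sequences are bounded. Helly's theorem and Fatou's lemma give a minimizer. Strict convexity gives uniqueness.

On the slice $\langle\alpha,\alpha_\star\rangle=\sqrt a$ with $a<1$, the field $H$ has mixture $t\mapsto\zeta(a+(1-a)t)$. Apply (F2), substitute $q=a+(1-a)t$, and rescale $\phi$ by $1-a$. The maximum on the slice converges to
$$\frac12\inf_\phi\Big[\zeta'(a)\phi(a)+\int_a^1\Big(\zeta''\phi+\frac1\phi\Big)\Big]=\frac12\inf_{\phi\in\mathcal C}\Big[\int_0^1\zeta''\phi+\int_a^1\frac1\phi\Big].$$
On the left, $\phi$ is defined on $[a,1)$. Equality holds because its cheapest extension to $[0,a]$ is constant and $\zeta'(0)=0$. The right side also gives the correct value $0$ at $a=1$.

By (F1), finitely many slices approximate the sphere. The full maximum therefore tends to $\sup_a\inf_\phi M(a,\phi)$, where
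$$M(a,\phi)=ca+\frac12\int_0^1\zeta''\phi+\frac12\int_a^1\frac1\phi .$$
We may restrict to $\int1/\phi<\infty$. Then $M$ is convex in $\phi$, and continuous and concave in $a\in[0,1]$. Ky Fan's minimax theorem lets us exchange the two operations. Since $1/\phi$ is nondecreasing,
$$\max_aM(a,\phi)=\frac12\int_0^1\big(\zeta''\phi+\max\{2c,1/\phi\}\big)\ge\mathcal P_\zeta\big(\min\{\phi,\tfrac1{2c}\}\big).$$
Equality holds when $2c\phi\le1$, which proves the claim. ∎

## B Proof of Theorem 1

Whp $|\|z\|^2-n|\le h^{1/4}\sqrt n$. We fix any sequence of such $z$ and argue conditionally on it.

Rotate the $n$ training feature matrices by an orthogonal matrix with first row $z^T/\|z\|$. This gives independent standard Gaussian matrices $W,X_2',\dots,X_n'$. Let $P_\alpha$ project onto the orthogonal complement of $\{X_i'^T\alpha\}_{i\ge2}$. Its rank is $d=p-n+1$, and
$$\theta_\alpha^0:=\Phi_\alpha^\dagger z=\frac{\|z\|}{d_\alpha}P_\alpha W^T\alpha,\qquad d_\alpha=\|P_\alpha W^T\alpha\|^2.\tag{B.1}$$
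Let $G$ be the standard Gaussian matrix with rows $(\tilde X_j,\tilde z_j)$.

A family of *copies* is a fixed number of datasets that share $z,X_2',\dots,X_n'$, and whose matrices $(W^u,G^u)$ are jointly Gaussian with entrywise correlations $\pi_{uv}\in[0,1]$. The correlations may depend on the dimensions. We prove Theorem 1 for min-max statistics of all the $F_V^u,F_T^u$ together. The limiting families $(H_V^u)$ and $(H_T^u)$ are independent, and with $\pi=\pi_{uv}$ and $q=\langle\alpha,\beta\rangle$,
$$h\,\mathbb EH_V^u(\alpha)H_V^v(\beta)=4\pi^3\psi(q)+2\pi^4\psi(q)^2,\qquad h\,\mathbb EH_T^u(\alpha)H_T^v(\beta)=2b\pi^2\psi(q).\tag{B.2}$$

### B.1 Uniform concentration

Let $\mathcal G$ be the event that, in every copy and for every unit $v$,
$$\|\Phi_v\|,\ \|\tilde\Phi_v\|,\ \|\tilde z\|\le C\sqrt n,\qquad\sigma_{\min}(\Phi_v)\ge\sqrt n/C .$$
For fixed $v$ this fails with probability $e^{-\Omega(n)}$. A net of $\Delta$ with fixed mesh has $e^{O(h)}=e^{o(n)}$ points, and the matrices are linear in $v$. Hence $\mathcal G$ holds whp for a suitable $C$.

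Call a scalar function of $t=(v_1,\dots,v_k)\in\Delta^k$ *tame* if it is built by boundedly many sums, products and transposes from bounded scalars and the factors
$$\Phi_v/\sqrt n,\quad\tilde\Phi_v/\sqrt n,\quad n(\Phi_v\Phi_v^T)^{-1},\quad z/\sqrt n,\quad\tilde z/\sqrt n,\quad\theta_\star,\quad v.$$
Here $v\in\{v_1,\dots,v_k,\alpha_\star\}$, and the factors may come from any copy.

**Lemma 4.** *A tame $f$ obeys $\sup_t|f(t)-\mathbb E[f(t)\mid\mathcal G]|\le C\sqrt{h/n}$ whp. In particular, a deterministic approximation of $f$ that is valid along every deterministic sequence $t$ is valid uniformly.*

**Proof.** Write the copies as 1-Lipschitz linear images of one standard Gaussian vector $\omega$. On $\mathcal G$, each factor other than the inverse satisfies four bounds:

- its norm is at most $C$;
- its increment in $t$ is at most $C\|t-t'\|$;
- its increment in $\omega$ is at most $Cn^{-1/2}\|\omega-\omega'\|$;
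- its mixed increment is at most $Cn^{-1/2}\|t-t'\|\|\omega-\omega'\|$.

These bounds pass to sums and products. They pass to bounded inverses through $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.

Thus $f(t)$ and $f(t)-f(t')$ are Lipschitz on $\mathcal G$, with constants $Cn^{-1/2}$ and $Cn^{-1/2}\|t-t'\|$. Extend each to a Lipschitz function on the whole space and apply Gaussian concentration. Since $\mathbb P(\mathcal G)\ge1/2$, their centered versions are subgaussian under $\mathbb P(\cdot\mid\mathcal G)$, with parameters of the same order. Dudley's tail inequality on $\Delta^k$ gives the claim. ∎

**Lemma 5.** *Whp, the derivatives of $F_V$ and $F_T$ of orders one to three are bounded by $C$ on $\Delta$.*

**Proof.** Expand $\mathcal L=\mathcal L_0+\sqrt s\,\mathcal L_1+s\mathcal L_2$ in powers of $\sqrt s$. Each term and each of its directional derivatives is tame.

Multiplying all feature matrices on the left by one orthogonal matrix preserves their law and $\mathcal G$. Since $\mathcal L_0$ does not involve $\alpha_\star$, its conditional mean is constant in $\alpha$. Negating all feature matrices negates $\mathcal L_1$, so its conditional mean is zero.

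By Lemma 4, the derivatives of $\mathcal L_0$ and $\mathcal L_1$ are $O(\sqrt{h/n})$. Those of $s\mathcal L_2$ are $O(s)=O(\sqrt{h/n})$. The same argument applies to $\widehat{\mathcal L}$. ∎

### B.2 Overlap of two trained architectures

**Lemma 6.** *Uniformly over $\alpha,\beta\in\Delta$, with $q=\langle\alpha,\beta\rangle$,*
$$q\,\langle\theta^{0,u}_\alpha,\theta^{0,v}_\beta\rangle=\pi_{uv}\psi(q)+o(1).$$

**Proof.** By Lemma 4 it suffices to treat deterministic $\alpha,\beta$. Reveal the matrices $X_i'$ one at a time. Let $P,P'$ be the two projections after $k$ steps, and put $T_k=\operatorname{tr}PP'\in[0,p-k]$. The next rows $a,a'$ are standard Gaussian with entrywise correlation $q$. The update $P\mapsto P-Paa^TP/(a^TPa)$ and its analogue for $P'$ give
$$T_{k+1}=T_k-\frac{a^TPP'Pa}{a^TPa}-\frac{a'^TP'PP'a'}{a'^TP'a'}+\frac{(a^TPP'a')^2}{(a^TPa)(a'^TP'a')}.$$
By the Hanson–Wright inequality, whp all these forms are within $p^{2/3}$ of their conditional means, for all $k<n-1$. Therefore
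$$T_{k+1}-T_k=-\frac{2T_k}{p-k}+\frac{q^2T_k^2}{(p-k)^2}+O(p^{-1/3}).$$
So $T_k/p$ follows the Euler scheme with step $1/p$ for
$$\tau'=-\frac{2\tau}{1-x}+\frac{q^2\tau^2}{(1-x)^2},\qquad\tau(0)=1.$$
The solution is $(1-x)^2/(1-q^2x)$. Grönwall's inequality gives
$$\frac1p\operatorname{tr}P_\alpha P_\beta=\frac{(1-\gamma)^2}{1-\gamma q^2}+o(1).$$
The vectors $(W^u)^T\alpha$ and $(W^v)^T\beta$ have entrywise correlation $\pi_{uv}q$ and are independent of the projections. By (B.1),
$$\langle\theta^{0,u}_\alpha,\theta^{0,v}_\beta\rangle=\frac n{d^2}\,\pi_{uv}\,q\operatorname{tr}P_\alpha P_\beta+o(1)=\frac{\pi_{uv}\gamma q}{1-\gamma q^2}+o(1).\qquad∎$$

**Lemma 7.** *Uniformly over $\Delta$, with $\rho=\langle\alpha,\alpha_\star\rangle$, we have $d_\alpha/d\to1$ and*
$$F_T(\alpha)=\sqrt{\frac mh}\,\frac n{d^2}(d_\alpha-d)+c\rho^2+o(1).\tag{B.3}$$

**Proof.** We use the expansion in Lemma 5. The term $\mathcal L_0=1+\|z\|^2/d_\alpha$ oscillates by $O(\sqrt{h/n})$ on $\Delta$, and $d_\alpha\sim\chi^2_d$ at a fixed point. Hence $\sup_\alpha|d_\alpha/d-1|=O(\sqrt{h/n})$, and linearizing gives
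$$\mathcal L_0=\frac p{p-n}-\frac n{d^2}(d_\alpha-d)+o(\sqrt{h/n}).$$
Since $s\to0$, Lemma 4 gives $\sqrt s\,\mathcal L_1=o(\sqrt{h/n})$ uniformly.

For fixed $\alpha$, write $\Phi_{\alpha_\star}\theta_\star=\rho\Phi_\alpha\theta_\star+\sqrt{1-\rho^2}\,z'$, where $z'$ is standard Gaussian and independent of $\Phi_\alpha$. Then
$$\mathcal L_2=(1-\rho^2)\big(1+\|\Phi_\alpha^\dagger z'\|^2\big)+\rho^2\|(I-\Phi_\alpha^\dagger\Phi_\alpha)\theta_\star\|^2.$$
The two squared norms tend to $\gamma/(1-\gamma)$ and $1-\gamma$, by (B.1) and rotation invariance. Thus
$$\mathcal L_2=\frac1{1-\gamma}-\frac{\gamma(2-\gamma)}{1-\gamma}\rho^2+o(1),$$
uniformly by Lemma 4. Adding the three terms proves (B.3). ∎

### B.3 Finalizing the proof

**Step 1: Smoothing.** Round all evaluation points in $\Gamma$ to an $\epsilon$-net of $\Delta$. By Lemma 5 and (F1), this changes either statistic by at most $C\epsilon$ whp. The minimum and all the maxima now have $e^{O(h)}$ terms.

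Replace each maximum by $(Bh)^{-1}\log\sum\exp(Bh\,\cdot)$, and treat the minimum likewise. The result $\Gamma_B$ differs from the rounded statistic by at most $C_\epsilon/B$. If the arguments of one such soft maximum have gradients and Hessians of entrywise $\ell_1$ norm at most $a$ and $a'$, then its own norms are at most $a$ and $a'+2Bha^2$.

Put $\varphi(x)=x^2/(1+x^2)$ and $\Psi=\varphi(\Gamma_B-\bar\Gamma)$, where $\bar\Gamma$ is the mean of the Gaussian statistic. Then $\sum|\partial_i\Psi|\le C$ and $\sum|\partial_{ij}\Psi|\le CBh$.

**Step 2: Replacing $F_V$.** Condition on the training sets, assumed to satisfy their part of $\mathcal G$. With $e_\alpha=(\sqrt s\,\alpha_\star\theta_\star^T-\alpha\theta_\alpha^T,\,1)$,
$$F_V(\alpha)=-(hm)^{-1/2}\big(\|Ge_\alpha\|^2-m\|e_\alpha\|^2\big).$$
This is a centered Gaussian quadratic form. For the indices $(u,\alpha)$ and $(v,\beta)$, the quantity in Lemma 1 is
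$$h\tau=2\pi\,\langle e^u_\alpha,e^v_\beta\rangle\cdot\tfrac1m\langle G^ue^u_\alpha,G^ve^v_\beta\rangle .$$
By Lemma 6 and $s\to0$, the first inner product is $1+\pi\psi+o(1)$ uniformly. The last factor is tame, and pointwise it equals $\pi(1+\pi\psi)+o(1)$. Hence, uniformly,
$$h\tau=2\pi^2+4\pi^3\psi+2\pi^4\psi^2+o(1).$$

The maximal error over the net also tends to zero in $L^1$. Indeed, $|\tau_{ij}|\le\max_i\tau_{ii}$, and each $h\tau_{ii}$ is at most $C$ times a $\chi^2_m/m$ variable. The maximum of $e^{O(h)}$ such variables has bounded second moment.

By Lemma 1, we can replace $(F_V^u)$ by a Gaussian family independent of the training sets, at cost $o(1)$ in $\mathbb E\Psi$. The term $2\pi^2$ corresponds to adding a constant of variance $2/h$ to each field, which is negligible. What remains is $(H_V^u)$.

**Step 3: Replacing $F_T$.** Substitute (B.3), and condition on $(H_V^u)$ and the $X_i'$. The random term of (B.3) is a centered quadratic form in $W$. By (B.1), $\nabla_Wd_\alpha=2d_\alpha\,\alpha(\theta_\alpha^0)^T/\|z\|$. Lemmas 6 and 7 give, uniformly,
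$$h\tau=2\pi\,\frac{mn^2}{d^4}\,\frac{d^u_\alpha d^v_\beta}{\|z\|^2}\,q\,\langle\theta^{0,u}_\alpha,\theta^{0,v}_\beta\rangle=2b\pi^2\psi(q)+o(1).$$
Each diagonal term is a bounded multiple of a $\chi^2_d/d$ variable, so the convergence again holds in $L^1$. Lemma 1 replaces $(F_T^u)$ by $(U_T^u)$.

**Step 4: Conclusion.** The Gaussian statistic concentrates by (F1). For the statistic $\Gamma$ of the actual losses, we obtain
$$\limsup\mathbb E\,\varphi(\Gamma-\bar\Gamma)\le C\epsilon+C_\epsilon/B.$$
Let $B\to\infty$ and then $\epsilon\to0$. ∎

## C Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 8.** *Let $b\ge0$. If $\Pi_b(\gamma)\ge0$, then $1/\sqrt{\xi''}$ is concave on $[0,1]$. Otherwise it is strictly convex near $1$. The last two sentences of Corollary 1 hold.*

**Proof.** With $x=\gamma q^2$,
$$\xi''(q)=\frac{4\gamma A(x)}{(1-x)^4},\qquad A(x)=2(1+5x)+b(1+3x)(1-x).\tag{C.1}$$
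We have $\partial_q^2=\gamma(2\partial_x+4x\partial_x^2)$. So the second derivative of $(1-x)^2A^{-1/2}$ in $q$ is $\gamma A^{-5/2}$ times
$$(12x-4)A^2+(1-x)(9x-1)AA'+x(1-x)^2(3A'^2-2AA'')=-6\,\Pi_b(x).$$
Each of the three polynomials multiplying $1,b,b^2$ in $\Pi_b$ is nonnegative on $[0,\gamma_0]$, decreasing on $[0,1/5]$, and negative on $[1/5,1)$. For the middle one, note that it is convex, is negative at $1/5$, and vanishes at $1$. Hence $\Pi_b$ changes sign exactly once on $[0,1)$, at a point of $[\gamma_0,1/5)$.

It remains to treat $\nu\le1$ and $\gamma\in[1/9,1/5]$. If $\gamma\le1/8$, then $b\le1/49$ and $\Pi_b(1/9)\le-0.08+2b+b^2<0$. If $\gamma\ge1/8$, then $b\le1/16$ and $\Pi_b(1/8)\le-0.9+2b+b^2<0$. ∎

**Proof of Theorem 2.** Apply Theorem 1 and Lemma 3 to $\max F_V$ and $\max(-F_V)$. For $\gamma\le\gamma_0$, Lemma 8 with $b=0$ gives $g=\int_0^1\sqrt{\xi_V''}$, which is (4.1) by (C.1).

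For $\gamma\uparrow1$, put $\epsilon=1-\gamma$ and $\Lambda=\log(1/\epsilon)$. Optimizing the scale of $\phi$ gives
$$g^2=\min_{\phi\in\mathcal C}\Big(\int\xi_V''\phi\Big)\Big(\int\frac1\phi\Big).$$
For $\phi=1-q+\epsilon/\Lambda$, the first factor is $\xi_V(1)+\epsilon\xi_V'(1)/\Lambda\sim2\epsilon^{-2}$, and the second is asymptotic to $\Lambda$. This proves the upper bound.

For any $\phi\in\mathcal C$, the ratio $\phi(q)/(1-q)$ is nondecreasing. Let $\lambda$ be its value at $q_1=1-\epsilon\Lambda$. Then
$$\int_0^{q_1}\frac1\phi\ge\frac1\lambda\log\frac1{\epsilon\Lambda},\qquad\int_{q_1}^1\xi_V''\phi\ge\lambda\big[\xi_V(1)-\xi_V(q_1)-(1-q_1)\xi_V'(q_1)\big].$$
The subtracted terms total at most $10(\epsilon\Lambda)^{-2}$. Hence $g^2\ge(2-o(1))\epsilon^{-2}\Lambda$. ∎

**Proof of Theorem 3.** The first limit follows from Theorem 1 and Lemma 3. Write $\mathrm{OPT}=\mathrm{OPT}(\xi,c)$ and $\hat\rho=\langle\hat\alpha,\alpha_\star\rangle$.

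For small $\epsilon$ of either sign, apply the same two results to $F+\epsilon F_V$, whose mixture is $(1+\epsilon)^2\xi_V+2b\psi$. Testing with $\phi_\star$ gives
$$F(\hat\alpha)+\epsilon F_V(\hat\alpha)\le\mathrm{OPT}+(\epsilon+\epsilon^2/2)\int\xi_V''\phi_\star+o(1).$$
Letting $\epsilon\to0$ from both sides proves the second limit.

Next apply Theorem 1 on finitely many thin bands in $\rho=\langle\alpha,\alpha_\star\rangle$. This gives $\max(F+\epsilon c\rho^2)\to\mathrm{OPT}(\xi,(1+\epsilon)c)$ for every $\epsilon\ge-1$. For small $\epsilon$, testing with $\phi_\star/(1+\epsilon)$ gives
$$F(\hat\alpha)+\epsilon c\hat\rho^2\le\mathrm{OPT}+\frac\epsilon2\int\Big(\frac1{\phi_\star}-\xi''\phi_\star\Big)+O(\epsilon^2)+o(1).$$
This proves the third limit.

If $2c\phi_\circ(0)\le1$, then $\phi_\star=\phi_\circ$. The integral then vanishes, because $\phi_\circ$ is optimal among its positive multiples. Otherwise $\phi_\circ$ is infeasible, and uniqueness gives $\mathrm{OPT}>\mathrm{OPT}(\xi,0)$. The case $\epsilon=-1$ then gives $c\hat\rho^2\ge\mathrm{OPT}-\mathrm{OPT}(\xi,0)-o(1)$.

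For $\gamma\le\gamma_0$, Lemma 8 gives $\phi_\circ=1/\sqrt{\xi''}$. The condition becomes $c^2>\gamma(2+b)$. This is (4.2), since $s^2nm/(ph)\to\mu^2\gamma$. ∎

**Proof of Corollary 1.** In the first case, $\phi_{\rm alg}$ is either constant or a minimum of concave functions, so $\mathrm{ALG}=\mathrm{OPT}$. In the second case it is strictly convex near $1$, so $\mathrm{ALG}<\mathrm{OPT}$. Apply Theorems 3–5. ∎

## D Proof of Theorem 4

Condition on $w_1,\dots,w_K$, which are asymptotically orthogonal to $\alpha_\star$. Let $\mathbb S_q=\{x\in E:\|x\|^2=q\}$. On $E$, replacing $\alpha_\star$ by its normalized projection changes $U$ by $o(1)$, and we do so in the next lemma.

Let $q_c=\sup\{q\in[0,1]:\xi''(q)<4c^2\}$, with $q_c=0$ if this set is empty. Put $V(0)=0$ and $V(q)=cq+\xi'(q)/(4c)$ for $0<q\le q_c$. Then
$$\mathrm{ALG}(\xi,c)=V(q_c)+\int_{q_c}^1\sqrt{\xi''}.\tag{D.1}$$

**Lemma 9.** *The following hold whp for fixed $q,t,\eta$.*

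1. *If $q\le q_c$, then $\max_{\mathbb S_q}U=V(q)+o(1)$.*
2. *There is $\kappa=\kappa(\varepsilon)>0$ such that, if $0<q\le q_c-\varepsilon$, all $x,x'\in\mathbb S_q$ with $\langle x,x'\rangle=t$ obey*
$$U(x)+U(x')\le2V(q)-\kappa(q-|t|)+o(1).$$
3. *If $q+\eta\le1$, every $x$ in a given set of $e^{O(h)}$ points of $\mathbb S_q$ obeys*
$$\max_{v\in\mathbb S_\eta,\ v\perp x}\ \frac{U(x+v)+U(x-v)}2-U(x)\ge\eta\sqrt{\xi''(q)}-C\eta^{3/2}.$$

**Proof.** (1) The case $q=0$ is trivial. Otherwise, apply Lemma 3 with mixture $\xi(q\,\cdot)$ and signal $cq$. The minimizer is the constant $1/(2cq)$.

(2) Since $U$ is even, it suffices to treat pairs with overlap $\pm t$ whose coordinates $x_1,x_1'$ along $\alpha_\star$ are nonnegative. The two signs are handled identically, so let the overlap be $t$.

By Lemma 2 and concentration, we may replace $U(x)+U(x')$ by $\langle g,x\rangle+\langle g',x'\rangle+cx_1^2+cx_1'^2$. By (F4), at cost $o(1)$ we may assume that $g,g'\perp\alpha_\star$, that $\|g\|^2=\|g'\|^2=\xi'(q)$, and that $\langle g,g'\rangle=\xi'(t)$. Writing $x_\perp$ for the part of $x$ orthogonal to $\alpha_\star$,
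$$\langle g,x\rangle+cx_1^2=V(q)-c\,\|x_\perp-g/(2c)\|^2 .$$
Let $r$ be the larger of $\|x_\perp-g/(2c)\|$ and $\|x'_\perp-g'/(2c)\|$. We must show $cr^2\ge\kappa(q-t)$.

Put $\vartheta^2=\xi''(q_c-\varepsilon)/(4c^2)<1$. Then $\|g-g'\|^2=2(\xi'(q)-\xi'(t))\le4c^2\vartheta^2\|x-x'\|^2$, so
$$\|x_\perp-x'_\perp\|\le\vartheta\|x-x'\|+2r .$$
Also $a:=q-\|g/(2c)\|^2\ge(1-\vartheta^2)q$, and $|x_1^2-a|\le2r\sqrt q$. Hence $|x_1-\sqrt a|\le2r/\sqrt{1-\vartheta^2}$, and likewise for $x_1'$. Together these give
$$(1-\vartheta)\|x-x'\|\le6r/\sqrt{1-\vartheta^2}.$$
This suffices, since $\|x-x'\|^2=2(q-t)$.

(3) On $x^\perp$, the Hessian of $H_V+H_T$ is $\sqrt{\xi''(q)}$ times a GOE matrix. By (F3) and a union bound, its top eigenvalue exceeds $2\sqrt{\xi''(q)}-\sqrt\eta$ at all the given points. The planted term is convex. A Taylor expansion and (F1) finish the proof. ∎

**Transfer to $\bar F$.** Define $\bar U$ from $U$ as $\bar F$ is defined from $F$. With $H=H_V+H_T$, put
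$$R_l(x)=\frac12\sum_\pm H\big(x\pm\sqrt{1-\|x\|^2}\,w_l\big)-H(x).$$
For $l\ne l'$, every inner product occurring in $\mathbb ER_l(x)R_{l'}(x')$ equals $\langle x,x'\rangle$, so this covariance vanishes. The $R_l$ are therefore i.i.d. Gaussian fields, and their average has the law of $R_1/\sqrt K$. By (F1), $\sup|\bar U-U|\le C/\sqrt K$ on the unit ball of $E$ whp.

By Lemma 5, the first three derivatives of $\bar F$ are bounded by $C_\varepsilon$ on $\|x\|^2\le1-\varepsilon$, uniformly in $K$. Consider the finitely many values $q_j=j\eta$, a fine finite grid of overlaps $t$, and an $\eta^2$-net of each $\mathbb S_{q_j}$. With $\bar F$ in place of $U$, each quantity in Lemma 9 is a min-max statistic.

Take $K\ge\eta^{-4}$. Theorem 1 shows that all three statements hold for $\bar F$ whp, with additional error $C_\varepsilon\eta^2$. The Lipschitz bound extends them to all $t$ and all $x\in\mathbb S_{q_j}$. For statement 3 with $j\ge1$, rotate the nearest net point to $x$ in their common plane. This moves $v$ by at most $\eta^2$, because $q_j\ge\eta$.

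**Analysis of the iterates.** The Taylor error in each step is at most $C_\varepsilon\eta^{6/5}$. So $x_{j+1}$ maximizes $\bar F$ over its feasible set up to an error of that order. Statement 3 gives
$$\bar F(x_{j+1})\ge\bar F(x_j)+\eta\sqrt{\xi''(q_j)}-C_\varepsilon\eta^{6/5}.\tag{D.2}$$

We claim that for small $\eta$,
$$\bar F(x_j)\ge V(q_j)-\eta\qquad\text{if } j=0\text{ or }q_j\le q_c-\varepsilon.\tag{D.3}$$
The case $j=0$ is statement 1. Suppose (D.3) holds for $j$, and that $q_{j+1}\le q_c-\varepsilon$. Statement 3 provides $\tilde x\in\mathbb S_{q_{j+1}}$ with $\|\tilde x-x_j\|=\sqrt\eta$ and $\bar F(\tilde x)\ge V(q_{j+1})-C\eta$.

Let $x^*$ maximize $\bar F$ on $\mathbb S_{q_{j+1}}$. Since $\bar F$ is even, we may take $\langle x^*,\tilde x\rangle\ge0$. Statements 1 and 2 give $\|x^*-\tilde x\|^2\le C_\varepsilon\eta$. Hence $\|x^*-x_j\|\le\eta^{2/5}$, so $x^*$ is feasible. It follows that $\bar F(x_{j+1})\ge V(q_{j+1})-C_\varepsilon\eta^{6/5}$, which proves (D.3).

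Use (D.3) at the last index where it applies, and (D.2) afterwards. By (D.1),
$$\bar F(x_J)\ge\mathrm{ALG}(\xi,c)-C\varepsilon-C_\varepsilon\eta^{1/5}.$$
The output is at least as good as this average. Choose $\varepsilon$, then $\eta$, then $K$. ∎

## E Proof of Theorem 5

Write $\mathrm{ALG}=\mathrm{ALG}(\xi,c)$ and $\phi=\phi_{\rm alg}$. Suppose that along a subsequence, $F(\hat\alpha)\ge\mathrm{ALG}+\epsilon$ with probability at least $2p_0>0$. We can then fix seeds and admissible $z$ for which the conditional probability is at least $p_0$, and for which still $\|\hat\alpha-A\|\to0$.

**Step 1: A tree of datasets.** Let $\chi(\pi)=\mathbb E\langle A^1,A^2\rangle$ for two copies with correlation $\pi$. A Hermite expansion in $(W,G)$ shows that $\chi$ is continuous and nondecreasing on $[0,1]$. Moreover, $\chi(1)\to1$ and $\chi(0)\ge\|\mathbb EA\|^2$.

Fix integers $D$ and $k$. Choose $0=\pi_0\le\dots\le\pi_D=1$ with $\chi(\pi_j)-\chi(\pi_{j-1})\le1/D$. Pass to a subsequence on which $\chi(\pi_j)\to q_j$, so that $q_D=1$.

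Attach independent standard Gaussian pairs to the vertices of the $k$-ary tree of depth $D$. For a leaf $u$, let $(W^u,G^u)$ be the sum along its path, with weight $\sqrt{\pi_j-\pi_{j-1}}$ at depth $j\ge1$. Two leaves then have correlation $\pi_{u\wedge v}$, where $u\wedge v$ is the depth of their last common ancestor.

Applying Jensen's inequality at each level shows that all leaves obey $F^u(\hat\alpha^u)\ge\mathrm{ALG}+\epsilon$ with probability at least $p_0^{k^D}$. By stability and the Gaussian Poincaré inequality,
$$\langle\hat\alpha^u,\hat\alpha^v\rangle\to q_{u\wedge v},\qquad\langle\hat\alpha^u,\alpha_\star\rangle^2\le q_0+o(1).$$

Let $\mathcal S$ consist of the tuples with Gram matrix $(q_{u\wedge v})$ and with $\langle\alpha^u,\alpha_\star\rangle^2\le q_0+1/D$ for all $u$. By (F4) and Lemma 5, $\sup_{\mathcal S}k^{-D}\sum_uF^u(\alpha^u)\ge\mathrm{ALG}+\epsilon-o(1)$ with probability bounded away from zero. Put $H^u=H_V^u+H_T^u$. Theorem 1 for copies implies
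$$\mathrm{ALG}+\epsilon\le c\Big(q_0+\frac1D\Big)+\mathbb E\sup_{\mathcal S}k^{-D}\sum_uH^u(\alpha^u)+o(1).\tag{E.1}$$

**Step 2: Bounding the tree.** By (B.2), the cross-mixture at correlation $\pi$ is $\xi_\pi=(4\pi^3+2b\pi^2)\psi+2\pi^4\psi^2$. Put $a_j=\xi_{\pi_j}'(q_j)$. Then $0=a_0\le\dots\le a_D$ and $a_j\le\xi'(q_j)$.

Attach independent vectors $g_v\sim\mathcal N(0,I/h)$ to the vertices. Lemma 2 applies with $g^u$ equal to their sum along the path to $u$, weighted by $\sqrt{a_j-a_{j-1}}$. Let $\bar\alpha_v$ be the average of the $\alpha^u$ below $v$. Then
$$k^{-D}\sum_u\langle g^u,\alpha^u\rangle=\sum_{j=1}^D\sqrt{a_j-a_{j-1}}\ k^{-j}\sum_{\operatorname{depth}(v)=j}\langle g_v,\bar\alpha_v\rangle .$$

At depth $j$ we have $q_j\le\|\bar\alpha_v\|^2\le q_j+1/k$. So the children $v$ of a vertex $w$ of depth $j-1$ satisfy $k^{-1}\sum_v\|\bar\alpha_v-\bar\alpha_w\|^2\le q_j-q_{j-1}+1/k$. By Cauchy–Schwarz,
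$$\frac1k\sum_v\langle g_v,\bar\alpha_v\rangle\le\Big\|\frac1k\sum_vg_v\Big\|+\Big(\frac1k\sum_v\|g_v\|^2\Big)^{1/2}\Big(q_j-q_{j-1}+\frac1k\Big)^{1/2}.$$
The right side does not depend on the tuple, and its mean is at most $\sqrt{q_j-q_{j-1}}+2/\sqrt k$. By the AM–GM inequality, the expectation in (E.1) is at most
$$\frac12\sum_{j=1}^D\Big[\phi(q_j)(a_j-a_{j-1})+\frac{q_j-q_{j-1}}{\phi(q_j)}\Big]+\frac{CD}{\sqrt k}.$$

Since $\phi$ is nonincreasing and $a_j\le\xi'(q_j)$, summation by parts gives
$$\sum_j\phi(q_j)(a_j-a_{j-1})\le\phi(q_1)\xi'(q_1)+\sum_{j\ge2}\phi(q_j)\big(\xi'(q_j)-\xi'(q_{j-1})\big)\le\int_0^1\xi''\phi .$$
The other sum is at most $\int_{q_0}^11/\phi+C/D$. Finally, $cq_0\le\frac12\int_0^{q_0}1/\phi$, because $2c\phi\le1$. Thus (E.1) gives $\epsilon\le C/D+CD/\sqrt k$. This is false if $D$ and then $k$ are large, which proves the first claim.

The same argument with $b=c=0$ proves the claim for $F_V$. The value $\mathrm{ALG}(\xi_V,0)$ is the integral in (4.1) for every $\gamma$. Since $8(1+5t^2)\le\frac{25}2(1+t^2)^2$, it is at most
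$$\frac5{\sqrt2}\int_0^{\sqrt\gamma}\frac{1+t^2}{(1-t^2)^2}\,dt=\frac{5\sqrt{\gamma/2}}{1-\gamma}.\qquad∎$$

**Stability of hypergradient descent.** From a data-independent start, iterate $\alpha\mapsto(\alpha+\eta\nabla F(\alpha))/\|\alpha+\eta\nabla F(\alpha)\|$ with $\eta=O(1)$. Since $\nabla F(\alpha)\perp\alpha$, the normalization acts outside the open unit ball, where it is 1-Lipschitz.

On the intersection of $\mathcal G$ with the event of Lemma 5, $\nabla F$ is $C$-Lipschitz in $\alpha$. By the proof of Lemma 4, it is $Ch^{-1/2}$-Lipschitz in $\omega$ there. The $T$th iterate is therefore $C^Th^{-1/2}$-Lipschitz on this event, which is $o(1)$ for $T=o(\log h)$. Kirszbraun's extension, followed by projection onto the unit ball, gives the rule $A$ of Definition 2.
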